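\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\Ex}{\operatorname*{\mathbb{E}}}
\newcommand{\Supp}{\operatorname{Supp}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\HD}{\mathsf{HD}}
\newcommand{\Tam}{\mathsf{Tam}}
\newcommand{\av}{\mathsf{a}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\uV}{\overline{\bu}}
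\newcommand{\vV}{\overline{\bv}}

\title{Does Computational Concentration of Measure\\ Have a Short Proof?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomial-time evasion and poisoning attacks on learners can be derived from a theorem of Mahloujifar and Mahmoody: given an event of constant probability in an $n$-dimensional product space, an efficient online adversary can move a random point into the event by changing $O(\sqrt n)$ of its blocks. The original proof and its later strengthening first design an attack that compares conditional probabilities, and then show that it survives the errors made in estimating them.

In this work, we give a short proof of the full theorem. Our attack compares a noisy estimate with a \emph{random} threshold, chosen so that the noise has no effect on the output distribution: the output is exactly the product distribution conditioned on the event. If the event has probability $\mu$, one second-moment calculation then bounds the expected number of changes by $\sqrt{n/\mu}$, which improves on the original bound. The only inequalities needed are those of Cauchy--Schwarz and Markov. A separate short argument shows that the same attack also achieves the asymptotically optimal bound of Etesami, Mahloujifar, and Mahmoody.
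\end{abstract}

\tableofcontents

\section{Introduction}

An adversary can attack a learner by perturbing a test instance (an \emph{evasion} attack) or by replacing some training examples (a \emph{poisoning} attack). In both cases it receives a random point and tries to move it, with few changes, into a set of bad outcomes. For product distributions under Hamming distance, concentration of measure shows that few changes suffice whenever the bad set is not too small~\cite{MDM19}. It does not say how to find them.

\paragraph{Can the changes be found efficiently?}
Mahloujifar and Mahmoody~\cite{MM19}, building on a coin-tossing attack of Kalai, Komargodski, and Raz~\cite{KKR18}, proved that they can. Their main theorem, the \emph{computational concentration} of product distributions, gives a polynomial-time online adversary that raises the probability of any event from $\mu$ to $\rho$. On average it changes at most $(2/\mu)\sqrt{n\ln(2/(1-\rho))}$ of the $n$ blocks. Etesami, Mahloujifar, and Mahmoody~\cite{EMM20} later obtained the optimal order $O(\sqrt{n\ln(1/(\mu\delta))})$, where $\delta$ is the failure probability.

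\paragraph{Why are these proofs long?}
Both attacks follow the conditional probability of the event given the blocks fixed so far. They tamper if some block would raise it substantially, or if the incoming block would lower it substantially. An efficient adversary can only estimate these probabilities and can only sample candidates for the best block. The proof in~\cite{MM19} therefore needs approximate oracles for gains and maximum gains, an approximate form of Azuma's inequality, and Chernoff bounds to implement the oracles. The proof in~\cite{EMM20} also uses approximate oracles and Azuma's inequality. In addition it needs an abort rule for probabilities that become too small to estimate. This leads to our question.

\begin{quote}
\emph{Is there an efficient attack that can be analyzed directly, without first proving that its estimates are accurate with high probability?}
\end{quote}

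\subsection{Our Results}

We give such an attack. It has two steps, and we use it to prove the main theorem of~\cite{MM19} in the same model, for all parameters, and with a smaller budget.

\begin{theorem}[Informal: computational concentration by exact sampling]\label{thm:inf}
For any event of probability $\mu>0$ under a product distribution of dimension $n$, there is an online black-box attack whose output follows the distribution conditioned on that event. In expectation, it changes at most $\sqrt{n/\mu}$ blocks and makes $O(n^2/\mu)$ oracle calls.
\end{theorem}

Cutting off long executions gives worst-case polynomial time; see Theorem~\ref{thm:main} for the formal statement. The entire proof is in Sections~\ref{sec:exact} and~\ref{sec:poly}.

\paragraph{Recovering the optimal bound.}
With more samples per estimate, the same attack changes at most $4\sqrt{n\ln(5/(\mu\delta))}$ blocks with probability at least $1-\delta$ (Theorem~\ref{thm:opt}). This reproves~\cite[Theorem~1.1]{EMM20}. The proof of Theorem~\ref{thm:main} does not use this addition.

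\paragraph{Further related work.}
The idea of proving concentration by coupling a product distribution with its conditioned version, one coordinate at a time, is due to Marton~\cite{Mar86}. The closest algorithmic work is that of Beigi, Etesami, Mahmoody, and Najafi~\cite{BEMN25}. They also sample a conditioned distribution online in expected polynomial time, and they derive computational concentration for Gaussian space. Their algorithm matches two lists of samples in each coordinate. For Hamming distance on long blocks this is not enough, since two short lists of random blocks are typically disjoint. Etesami, Gao, Mahloujifar, and Mahmoody~\cite{EGMM21} study the related question of how much bias an efficient attack can achieve with a given budget.

\subsection{Technique: Tampering with a Random Threshold}

Suppose first that tampering is free. The adversary could then try random continuations of the current prefix until one lands in the event, and output the first block of that continuation. This is the rejection sampling attack of~\cite{HO14,MMM19}. Used in every round, it samples the conditioned distribution exactly, but it ignores the input.

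We keep this output distribution and reuse the input when we can. Give each block a \emph{score}: the fraction of $k$ random continuations that land in the event. Draw fresh blocks and fresh uniform thresholds until a block $w$ scores at least its threshold $t$. This is still rejection sampling. Given $t$, however, $w$ is just a random block that passed a test. If the input block passes the same test, then it has the same distribution as $w$, and we may output it instead.

Thus the output distribution is correct for every $k$. Noise affects only how often we tamper, which happens when the threshold separates two scores. We bound this probability using the variance of a score. Apart from a small sampling term, these variances telescope over the rounds.

\paragraph{Origins of the ideas.}
The random threshold is the auxiliary variable of slice sampling~\cite{Nea03}. Equivalently, one round is a Metropolis--Hastings step~\cite{Has70} from $w$, with the input block as the proposal. That such steps stay exact when weights are replaced by unbiased estimates is the pseudo-marginal principle~\cite{Bea03,AR09,MG16}. Summing squared martingale increments is standard in the study of coin tossing (see, e.g.,~\cite{KMM19}). Our contribution is to use this sampling step as a tampering attack and to bound its cost. We prove every fact that we need from these methods.

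\section{Preliminaries}

\paragraph{General notation.}
Bold letters denote random variables and their distributions. Throughout, $\uV\equiv\bu_1\times\dots\times\bu_n$ is a product distribution whose blocks have at most $\ell$ bits. A \emph{prefix} of length $i$ is a sequence $v_{\le i}=(v_1,\dots,v_i)$ with each $v_j\in\Supp(\bu_j)$. A \emph{random completion} of it appends a fresh sample of $\bu_{i+1}\times\dots\times\bu_n$. One call to a sampler for $\uV$ yields such a completion, or a sample of any one block. We write $\HD$ for the number of blocks in which two vectors differ, and $r_+=\max(r,0)$.

\subsection{Online Tampering Algorithms}

We use the model of~\cite{MM19}.

\begin{definition}[Online tampering and average budget]
An \emph{online tampering algorithm} is a randomized algorithm $\Tam$ that maps each prefix of length $i\in[n]$ to an element of $\Supp(\bu_i)$. It attacks a sample $(u_1,\dots,u_n)\gets\uV$ in $n$ rounds, where round $i$ sets $v_i\gets\Tam(v_{\le i-1},u_i)$ using fresh randomness. We denote the resulting vector by $\vV$. The \emph{average budget} of $\Tam$ is $\Ex[\HD(\uV,\vV)]$.
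\end{definition}

\section{Computational Concentration and Attacks on Learners}

We first state the two theorems and recall how they apply to learning. The proofs are in Section~\ref{sec:proof}. With the larger of the two budgets in Part~3, the first theorem is~\cite[Theorem~3.1]{MM19}. As in that work, the algorithm may depend on the numerical parameters.

\begin{theorem}[Computational concentration of products]\label{thm:main}
Let $f\colon\Supp(\uV)\to\{0,1\}$ have mean $\mu=\Ex[f(\uV)]>0$, and let $\mu<\rho<1$. Some online tampering algorithm, with oracle access to $f$ and to a sampler for $\uV$, satisfies the following.
\begin{enumerate}
\item {\bf Bias.} $\Ex[f(\vV)]\ge\rho$.
\item {\bf Running time.} It always halts in time $\poly\big(n\ell/(\mu(1-\rho))\big)$.
\item {\bf Budget.} $\Ex[\HD(\uV,\vV)]\le\sqrt{n/\mu}+1/2\le(2/\mu)\sqrt{n\ln(2/(1-\rho))}$.
\end{enumerate}
\end{theorem}

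\begin{theorem}[Asymptotically optimal budget; cf.~\cite{EMM20}]\label{thm:opt}
For $f,\mu$ as above and $0<\delta<1$, some online tampering algorithm with the same oracles always halts in time $\poly(n\ell/(\mu\delta))$ and satisfies
\[
\Pr\Big[f(\vV)=1\ \text{ and }\ \HD(\uV,\vV)\le4\sqrt{n\ln(5/(\mu\delta))}\Big]\ge1-\delta.
\]
\end{theorem}

\paragraph{Evasion and poisoning attacks.}
The reductions of~\cite{MDM19,MM19} apply unchanged. For evasion, the blocks are the coordinates of a test instance, and $f$ indicates that the hypothesis misclassifies it. For poisoning, the blocks are labeled training examples, and $f$ indicates that a deterministic learner produces a hypothesis with some efficiently testable bad property. Replacement blocks lie in the support, so the poisoned examples have correct labels.

\section{A Short Proof that Products are Computationally Concentrated}\label{sec:proof}

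We analyze an attack with an unbounded loop, and then cap the loop to prove Theorem~\ref{thm:main}. The last subsection proves Theorem~\ref{thm:opt}.

\subsection{Biasing Attack Using a Random Threshold}\label{sec:exact}

Let $k$ be a power of two, so that a uniform element of $\{1/k,2/k,\dots,1\}$ can be drawn with $\log_2k$ fair coins.

\begin{definition}[Averages and scores]
For a prefix $p$, let $\av(p)$ be the mean of $f$ on a random completion of $p$. A \emph{score} of $p$ is the average of $f$ on $k$ independent random completions. It has mean $\av(p)$ and variance $\av(p)(1-\av(p))/k\le\av(p)/k$.

If $p$ has length $i-1<n$, let $P_p$ be the distribution of $(w,y)$, where $w\gets\bu_i$ and $y$ is a score of $(p,w)$. Let $\Delta(p)=\Ex|\bx-\by|$, where $\bx,\by$ are the scores in two independent samples from $P_p$. Note that $\Ex[\bx]=\Ex[\by]=\av(p)$.
\end{definition}

\begin{construction}[The attack $\Tam_k$]\label{con:attack}
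Given the prefix $p=v_{\le i-1}$ and the block $u_i$:
\begin{enumerate}
\item Draw $(w,y)\gets P_p$ and an independent uniform $t\in\{1/k,2/k,\dots,1\}$. Repeat this whole \emph{trial} until $y\ge t$.
\item Compute a score $x$ of $(p,u_i)$. If $x\ge t$, \emph{keep} the block and output $v_i=u_i$. Otherwise \emph{replace} it and output $v_i=w$.
\end{enumerate}
\end{construction}

Let $\bz_i$ be the score of the output block: $x$ if the block is kept and $y$ if it is replaced. Let $\bT_i$ indicate a replacement in round $i$, and let $\bT=\sum_i\bT_i$. Then $\HD(\uV,\vV)\le\bT$. The first claim describes one round exactly.

\begin{claim}\label{clm:round}
Condition on any history of the first $i-1$ rounds whose output $p$ has $\av(p)>0$. In round $i$:
\begin{enumerate}
\item The expected number of trials is $1/\av(p)$.
\item The pair $(\bv_i,\bz_i)$ equals $(b,z)$ with probability $P_p(b,z)\cdot z/\av(p)$.
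\item A replacement occurs with probability $\Delta(p)/(2\av(p))$.
\end{enumerate}
\end{claim}

\begin{proof}
Scores are multiples of $1/k$, so a trial with score $y$ is accepted with probability exactly $y$. Hence each trial is accepted with probability $\av(p)$, which gives Part~1. It also follows that the accepted pair $(w,y)$ has the distribution stated in Part~2.

Now condition on the accepted threshold $t$, and let $Q$ be $P_p$ conditioned on the score being at least $t$. The accepted pair has distribution $Q$. The pair $(u_i,x)$ has distribution $P_p$ and is independent of Step~1. Given also that $x\ge t$, the output pair is $(u_i,x)$, which then has distribution $Q$. Given instead that $x<t$, it is $(w,y)$, which still has distribution $Q$. So the output pair is distributed as the accepted pair, proving Part~2.

Finally, the accepted trial is a single trial conditioned on acceptance. For independent scores $\bx,\by$ from $P_p$ and an independent uniform threshold $\bt$, the probability of a replacement is therefore
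\[
\Pr[\bx<\bt\mid\bt\le\by]=\frac{\Pr[\bx<\bt\le\by]}{\av(p)}=\frac{\Ex[(\by-\bx)_+]}{\av(p)}=\frac{\Delta(p)}{2\av(p)},
\]
where the last step uses the symmetry between $\bx$ and $\by$.
\end{proof}

Multiplying over the rounds gives the distribution of the output.

\begin{claim}\label{clm:law}
For every $0\le i\le n$ and every prefix $p$ of length $i$,
\begin{equation}\label{eq:law}
\Pr[\bv_{\le i}=p]=\Pr[\bu_{\le i}=p]\cdot\frac{\av(p)}{\mu}.
\end{equation}
In particular, $\vV$ is distributed as $\uV$ conditioned on $f(\uV)=1$. Moreover, each round uses at most $1/\mu$ trials in expectation.
\end{claim}

\begin{proof}
We use induction on $i$, starting from $\av(\emptyset)=\mu$. Let $p$ have length $i-1$. If $\av(p)=0$, both sides of~\eqref{eq:law} vanish on every extension $(p,b)$. Otherwise, summing Part~2 of Claim~\ref{clm:round} over $z$ gives
\[
\Pr[\bv_i=b\mid\bv_{\le i-1}=p]=\Pr[\bu_i=b]\cdot\frac{\av(p,b)}{\av(p)},
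\]
which completes the induction. On prefixes of length $n$ we have $\av=f$, so $\vV$ has the stated distribution. The expected number of trials in round $i$ is
\[
\sum_{p:\,\av(p)>0}\frac{\Pr[\bv_{\le i-1}=p]}{\av(p)}=\sum_{p:\,\av(p)>0}\frac{\Pr[\bu_{\le i-1}=p]}{\mu}\le\frac1\mu.\qedhere
\]
\end{proof}

The same cancellation of $\av(p)$ lets us bound the budget by working with the \emph{untampered} distribution.

\begin{claim}\label{clm:budget}
If $k\ge n$, then $\Ex[\bT]\le\sqrt{n/\mu}$.
\end{claim}

\begin{proof}
Let $\bA_i=\av(\bu_{\le i})$, so that $\Ex[\bA_i]=\mu$. Given $\bu_{\le i-1}=p$, let $\bx_i,\by_i$ be the scores in two independent samples from $P_p$. By Part~3 of Claim~\ref{clm:round} and~\eqref{eq:law},
\[
\Ex[\bT_i]=\sum_{p:\,\av(p)>0}\Pr[\bu_{\le i-1}=p]\cdot\frac{\Delta(p)}{2\mu}\le\frac{\Ex|\bx_i-\by_i|}{2\mu}.
\]
Conditional independence gives $\Ex[\bx_i\by_i]=\Ex[\bA_{i-1}^2]$. Each of $\bx_i,\by_i$ is distributed as a score of $\bu_{\le i}$, so its second moment is at most $\Ex[\bA_i^2+\bA_i/k]=\Ex[\bA_i^2]+\mu/k$. Since $\bA_0=\mu$ and $\bA_n=f(\uV)$,
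\[
\sum_{i=1}^n\Ex[(\bx_i-\by_i)^2]\le2\sum_{i=1}^n\Big(\Ex[\bA_i^2]-\Ex[\bA_{i-1}^2]+\frac\mu k\Big)=2\Big(\mu-\mu^2+\frac{n\mu}{k}\Big)\le4\mu.
\]
By Cauchy--Schwarz, $\Ex[\bT]\le\sqrt{n\cdot4\mu}/(2\mu)=\sqrt{n/\mu}$.
\end{proof}

With $n\le k<2n$, Claims~\ref{clm:law} and~\ref{clm:budget} prove Theorem~\ref{thm:inf}.

\subsection{Polynomial-time Biasing Attack Using a Bounded Number of Trials}\label{sec:poly}

Let $\Tam_{k,K}$ behave as $\Tam_k$, except that a round outputs $u_i$ if its first $K$ trials all fail. This is an online tampering algorithm. Over all rounds it makes $O(nKk)$ oracle calls and runs in time $\poly(n,\ell,k,K)$.

Run the two attacks on the same input with the same randomness. They agree unless some round of $\Tam_k$ needs more than $K$ trials. By Claim~\ref{clm:law}, Markov's inequality, and a union bound,
\begin{equation}\label{eq:cap}
\Pr[\text{the outputs of $\Tam_k$ and $\Tam_{k,K}$ differ}]\le\frac{n}{\mu K}.
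\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use $\Tam_{k,K}$ with $n\le k<2n$ and $K=\lceil2n^2/(\mu(1-\rho))\rceil$. The running time is as claimed, and the probability in~\eqref{eq:cap} is at most $(1-\rho)/(2n)$. The output of $\Tam_k$ satisfies $f=1$ with probability one, so that of $\Tam_{k,K}$ does with probability at least $\rho$. Hamming distance never exceeds $n$, so by Claim~\ref{clm:budget} the average budget is at most
\[
\sqrt{\frac n\mu}+n\cdot\frac{1-\rho}{2n}\le\sqrt{\frac n\mu}+\frac12\le\frac{3\sqrt n}{2\mu}\le\frac2\mu\sqrt{n\ln\frac{2}{1-\rho}}.
\]
The last step uses $3/2<2\sqrt{\ln2}$.
\end{proof}

\subsection{Optimal Budget Using the Same Attack}\label{sec:opt}

The proof of the main theorem is now complete. To obtain Theorem~\ref{thm:opt}, we bound an exponential moment of $\bT$. In an execution of $\Tam_k$, let $\bR_i=\bz_i/\av(\bv_{\le i-1})>0$ and $\bR=\prod_{i=1}^n\bR_i$.

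\begin{claim}\label{clm:moment}
For every $\lambda\ge0$, we have $\Ex[(1+\lambda)^{\bT}\,\bR^{-1/2}]\le\e^{\lambda^2n}$.
\end{claim}

\begin{proof}
Condition on the first $i-1$ rounds, and let $p$ be their output. Let $\bx',\by'$ be two independent scores from $P_p$, each divided by $\av(p)$ so that it has mean one. Put $\beta=\Ex\sqrt{\by'}$. Part~2 of Claim~\ref{clm:round} gives $\Ex[\bR_i^{-1/2}]=\beta$. A replacement outputs the accepted pair, so the calculation for Part~3, with the extra weight $1/\sqrt{\by'}$, gives
\[
\Ex[\bT_i\bR_i^{-1/2}]=\Ex\frac{(\by'-\bx')_+}{\sqrt{\by'}}\le2\Ex\big(\sqrt{\by'}-\sqrt{\bx'}\big)_+=\Ex\big|\sqrt{\by'}-\sqrt{\bx'}\big|\le\sqrt{2(1-\beta^2)}.
\]
Here the fraction is read as $0$ when $\by'=0$. Since $(1+\lambda)^{\bT_i}=1+\lambda\bT_i$, Cauchy--Schwarz yields
\[
\Ex[(1+\lambda)^{\bT_i}\bR_i^{-1/2}]\le\beta+\sqrt2\,\lambda\sqrt{1-\beta^2}\le\sqrt{1+2\lambda^2}\le\e^{\lambda^2}.
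\]
This holds for every history, so applying it for $i=n,\dots,1$ proves the claim.
\end{proof}

\begin{claim}\label{clm:ratio}
$\Pr[\bR>\e/\mu]\le n^2/\sqrt{\mu k}$.
\end{claim}

\begin{proof}
Since $\av(\emptyset)=\mu$ and $\av(\vV)=1$, we have $\mu\bR=\prod_i\bz_i/\av(\bv_{\le i})$. If this product exceeds $\e$, then some factor exceeds $1+1/n$. Let $\bA_i=\av(\bu_{\le i})$, and let $\bx_i$ be a score of $\bu_{\le i}$. By~\eqref{eq:law} and Part~2 of Claim~\ref{clm:round}, the distribution of $(\bv_{\le i},\bz_i)$ is that of $(\bu_{\le i},\bx_i)$ reweighted by $\bx_i/\mu$. Whenever $\bx_i>(1+1/n)\bA_i$, we have $\bx_i\le(n+1)(\bx_i-\bA_i)$. Also, $\bx_i-\bA_i$ has mean zero and variance at most $\mu/k$. Hence
\[
\Pr\Big[\frac{\bz_i}{\av(\bv_{\le i})}>1+\frac1n\Big]\le\frac{n+1}{\mu}\Ex[(\bx_i-\bA_i)_+]=\frac{n+1}{2\mu}\Ex|\bx_i-\bA_i|\le\frac{n}{\sqrt{\mu k}}.
\]
A union bound over $i$ finishes the proof.
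\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Use $\Tam_{k,K}$, where $k$ is the least power of two that is at least $9n^4/(\mu\delta^2)$ and $K=\lceil3n/(\mu\delta)\rceil$. Put $L=\ln(5/(\mu\delta))$ and $\lambda=\sqrt{L/n}$. By~\eqref{eq:cap}, Claim~\ref{clm:ratio}, and Markov's inequality applied to Claim~\ref{clm:moment}, each of the following fails with probability at most $\delta/3$:
\[
\text{$\Tam_{k,K}$ agrees with $\Tam_k$},\qquad\bR\le\e/\mu,\qquad(1+\lambda)^{\bT}\le(3/\delta)\,\e^{L}\sqrt{\bR}.
\]
Suppose all three hold. Then $f(\vV)=1$, and $(1+\lambda)^{\bT}\le\e^{2L}$ because $3\sqrt{\e/\mu}\le5/\mu$. If $\lambda\le1$, then $\ln(1+\lambda)\ge\lambda/2$, so $\bT\le4L/\lambda=4\sqrt{nL}$. If $\lambda>1$, the same bound follows from $\bT\le n$.
\end{proof}

\section{Conclusion and Some Questions}

We proved computational concentration of product distributions with an attack whose output distribution does not depend on the accuracy of its estimates. Knowing that distribution exactly gives the bias and the running time, and reduces the budget to a telescoping sum. Two questions remain about this approach.

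\paragraph{Fewer oracle calls?}
For constant $\mu$, the attack $\Tam_k$ achieves budget $O(\sqrt n)$ with $O(n^2)$ expected oracle calls. It discards all of its completions after each round. Can the same budget be achieved with $o(n^2)$ calls?

\paragraph{Input-dependent weights?}
Etesami et al.~\cite{EMM20} raise the possibility of an algorithmic form of Talagrand's inequality, in which the cost of changing a block may depend on the whole input. Can a variant of the random threshold attack handle such costs?

\end{document}
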